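# Where Small-Step Boosting Converges: Lexicographic Margins and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data, boosting with small steps drives the smallest normalized margin toward its maximum. When several classifiers attain that maximum, this does not say whether the classifier converges, or to what. We answer both questions for the exponential and logistic losses. In continuous time, and with step sizes $1/k$, steepest descent in any polyhedral norm makes the entire vector of normalized training margins converge to its lexicographic maximum. This covers boosting and sign descent, for every initialization and tie-breaking rule. In contrast, we construct one dataset on which the margins of boosting fail to converge for every constant step size in $(0,1]$. At each such step size, convergence is undecidable.

**Keywords:** boosting, implicit bias, lexicographic margin, undecidability

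## 1 INTRODUCTION

Many linear classifiers fit a separable training set, and the optimizer decides which one is returned. For Euclidean gradient descent the outcome is known: the iterates converge in direction to the maximum-margin separator [16], which is also the limiting direction of the regularization path [9]. Boosting is steepest descent in the $\ell_1$ norm, and sign descent is steepest descent in the $\ell_\infty$ norm. In these geometries margin maximization is a linear program. It can have many solutions, and they can disagree on test points.

Existing guarantees for small steps concern the smallest margin. Zhang and Yu [19] and Telgarsky [17] show that boosting approaches the optimal value as its steps shrink. Gunasekar et al. [6] prove margin maximization for every norm, and deduce convergence in direction when the maximizer is unique. Full-step AdaBoost can miss the optimal value [14]. Its margins converge under additional conditions on the trajectory [4]. Wang [18] shows that its example weights need not approach a cycle, which is still compatible with convergent margins.

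There is a natural candidate for the small-step limit. Rosset, Zhu and Hastie [13] proposed that boosting approximately follows the $\ell_1$ regularization path. That path breaks ties among maximizers by the second smallest margin, then the third, and so on [13, 12, 1]. These results describe minimizers of the loss over a growing ball. To our knowledge, it has remained open whether the greedy iterates share this limit, or have a limit at all.

We prove two main results.

1. **With vanishing steps, the limits agree.** For every polyhedral norm and separable dataset, steepest descent with step sizes $1/k$, or in continuous time, converges to the lexicographically maximal margin vector. No uniqueness or general-position assumption is needed.
2. **No constant step is small enough.** On one fixed dataset, the normalized margins of boosting oscillate forever for every step size in $(0,1]$. By a reduction from the halting problem, it is undecidable whether they converge and whether a given test example is ever misclassified.

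After fixing notation, we present the negative result in Section 2. Section 3 introduces lexicographic margins, and Section 4 establishes convergence. The two longer proofs are in the appendix.

### 1.1 Algorithms and Margins

Let $(x_i,y_i)\in\mathbb R^m\times\{\pm1\}$ for $i=1,\dots,n$, and let $M$ be the matrix with rows $y_ix_i^\top$. Fix a norm $\|\cdot\|$ whose unit ball $B$ is a polytope. Scale the data so that the polytope $P=MB$ lies in $[-1,1]^n$.

A parameter $\theta$ has *margins* $M\theta$ and *normalized margins* $M\theta/\|\theta\|$. We assume separability:
$$\gamma=\max_{p\in P}\min_i p_i>0 .$$

The objective is $L=\sum_i\ell((M\theta)_i)$, where $\ell(z)=e^{-z}$ or $\ell(z)=\ln(1+e^{-z})$. Write $g=-\ell'$, applied coordinatewise. *Steepest descent* with step sizes $\varepsilon_k>0$ is
$$\theta_k=\theta_{k-1}+\varepsilon_kv_k,\qquad v_k\in\arg\max_{v\in B}\langle g(M\theta_{k-1}),Mv\rangle .$$
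Its elapsed time is $t_k=\varepsilon_1+\dots+\varepsilon_k$. A *steepest flow* is a Lipschitz curve satisfying $\theta'(t)\in\arg\max_{v\in B}\langle g(M\theta(t)),Mv\rangle$ almost everywhere.

We write $|\cdot|$ for the Euclidean norm and $p_S$ for the restriction of $p$ to the coordinates in $S$. The positive constants $c,C$ do not depend on time and may change from line to line.

## 2 FORMAL UNDECIDABILITY AT CONSTANT STEP SIZE

We begin with the constant-step algorithm studied in [13]. Each feature serves as a weak classifier.

**Definition 1 ($\varepsilon$-Boosting).** *$\varepsilon$-boosting* is steepest descent in the $\ell_1$ norm with $\theta_0=0$ and $\varepsilon_k=\varepsilon$. Each $v_k$ is a signed coordinate vector, and ties go to the smallest index.

**Theorem 1 (Undecidability at Every Small Step Size).** *From a two-counter machine $\mathcal C$ one can compute a test example and a training set with $\pm1$ features and $\gamma=1/3$ such that the following holds for both losses and every $\varepsilon\in(0,1]$. The smallest normalized training margin of $\varepsilon$-boosting tends to $1/3$, and:*

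*(a) If $\mathcal C$ does not halt, the normalized training margins converge to the lexicographic maximum of $P$ (Definition 2), and every iterate $\theta_k$ with $k\ge1$ classifies the test example correctly.*

*(b) If $\mathcal C$ halts, the normalized training margins do not converge, and the prediction on the test example changes infinitely often.*

*Hence, for each fixed $\varepsilon\in(0,1]$, it is undecidable whether the normalized margins converge, and whether a given test example is ever misclassified.*

*Proof sketch.* With a constant step, an example's weight is an increasing function of the number of selected features that erred on it. We store the machine's state in these counts on a group of heavily repeated examples. Each counter is stored as a difference of counts on lighter examples.

When $\varepsilon$ is small, the preference for the correct next instruction is weak, and a large counter could override it. We therefore give every increment an alternative that waits, and arrange for the greedy rule to wait whenever a counter approaches the unsafe range. The relative weight of the counter examples decays, so waiting occurs only finitely often. If $\mathcal C$ halts, the simulation enters two alternating loops of geometrically growing length. The appendix gives the full proof. ∎

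Bashir et al. [3] use a learner that behaves well until a simulated machine halts to show that overfitting is undecidable for arbitrary algorithms. We use the same pattern of reduction. Their machine is part of the learner's code, whereas ours is encoded in the data for a fixed algorithm.

In Theorem 1 the smallest margin converges to its optimum in both cases. A convergence proof must therefore also control examples whose weights are exponentially smaller than those of the support vectors.

## 3 DEFINITIONS AND BASIC FACTS

### 3.1 Lexicographic Margins

**Definition 2 (Lexicographic Maximum).** Compare vectors by sorting their coordinates increasingly and comparing the sorted lists lexicographically. The *lexicographic maximum* $p^*$ of a polytope $P$ is its largest point in this order. When $P=MB$, we set $\Theta^*=\{\theta\in B:M\theta=p^*\}$.

A nonempty compact convex set has exactly one lexicographic maximum. This is the construction behind Schmeidler's nucleolus [15].

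**Definition 3 (Levels and Slices).** Let $\gamma_1<\dots<\gamma_J$ be the distinct coordinates of $p^*$, and let $S_j=\{i:p^*_i=\gamma_j\}$. For $1\le j\le J+1$, the $j$th *slice* is
$$P_j=\{q\in P: q_i=p_i^*\text{ for all }i\in S_1\cup\dots\cup S_{j-1}\}.$$

The following lemma is a form of Kohlberg's criterion [10].

**Lemma 1 (Balancing Weights).** *For each $j\le J$ there is a probability vector $\mu$ with support exactly $S_j$ such that $\langle\mu,q\rangle\le\gamma_j$ for all $q\in P_j$.*

*Proof.* Suppose that $q\in P_j$ has $q_i\ge\gamma_j$ on $S_j$, with at least one strict inequality. Move slightly from $p^*$ toward $q$. The coordinates below $\gamma_j$ are unchanged, no other coordinate falls below $\gamma_j$, and fewer coordinates equal $\gamma_j$. This contradicts maximality.

So the cone generated by $\{(q-p^*)_{S_j}:q\in P_j\}$ misses the probability simplex on $S_j$. The cone is finitely generated and hence closed. Strict separation gives a linear functional that is nonpositive on the cone and positive on the simplex. Normalizing it gives $\mu$. ∎

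### 3.2 Two Standard Tools

**Fact 1 (Hoffman's Bound [8]).** *Let $F$ be a polytope, $A$ a linear map, and $b\in A(F)$. There is a constant $C$ such that each $x\in F$ is within distance $C|Ax-b|$ of $\{x'\in F:Ax'=b\}$.*

**Fact 2 (Existence of Flows [2, Ch. 2]).** *Suppose $\Gamma$ has closed graph and maps each point of $\mathbb R^n$ to a nonempty convex subset of a fixed compact set. Then $z'\in\Gamma(z)$ has a Lipschitz solution on $[0,\infty)$ from every initial point.*

## 4 MARGIN CONVERGENCE BOUNDS

### 4.1 A Finite-Length Bound

We first show that the velocity of the margins differs from $p^*$ by an integrable function. We allow perturbations and jumps so that the result will also cover the logistic loss and discrete steps.

**Theorem 2 (Finite Length).** *Let $P\subset\mathbb R^n$ be a polytope. Let $u:[0,\infty)\to\mathbb R^n$ be Lipschitz on each interval $[\tau,\tau+1)$, $\tau=0,1,\dots$, with jumps of finite total size. Suppose that $u'=p+\xi$ almost everywhere, where $\xi$ is integrable and*
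$$p(t)\in\arg\max_{q\in P}\sum_i e^{-u_i(t)}q_i .$$
*Then $\int_0^\infty|p(t)-p^*|\,dt<\infty$.*

The proof differentiates the ties among maximizers, as in the derivation of equiangular directions in least angle regression [5, 7]. We do this on one slice at a time.

*Proof.* We use induction over the levels. Fix $j$. Put $T=S_1\cup\dots\cup S_{j-1}$ and $S=S_j$, and let $R$ be the complement of $T$. Assume that
$$\eta(t)=|p_T(t)-p_T^*|+|\xi(t)|$$
is integrable, as it is for $j=1$. We must show that $a(t)=|p_S(t)-\gamma_j\mathbf 1|$ is integrable.

Let $d(t)$ be the probability vector supported on $R$ with $d_i\propto e^{-u_i}$. Define
$$H=\max_{q\in P_j}\langle d,q\rangle,\qquad G=\arg\max_{q\in P_j}\langle d,q\rangle,\qquad \rho=\sum_{i\in R\setminus S}d_i .$$
Since $p^*\in P_j$,
$$H-\gamma_j\ge\langle d,p^*\rangle-\gamma_j\ge c\rho\ge0. \tag{1}$$
All pointwise statements below hold for almost every $t$.

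*Step 1: some $q\in G$ satisfies $|q-p|\le C\eta$.* Let $F$ be the face of $P$ maximizing $\langle e^{-u},\cdot\rangle$, so that $p\in F$.

If $F$ meets $P_j$, then $F\cap P_j\subseteq G$, because the coordinates in $T$ are constant on $P_j$. Fact 1 then supplies $q$. If $F$ misses $P_j$, compactness gives $|p_T-p_T^*|\ge c$, and any $q\in G$ works. The constants are uniform because $P$ has finitely many faces.

Fix such a $q$ at each time. In particular, $u'=q+O(\eta)$.

*Step 2: the weights on $S$ stay bounded below.* Take $\mu$ from Lemma 1 and set
$$\Psi=\sum_{i\in S}\mu_i\ln\frac1{d_i}=\langle\mu,u\rangle+\ln\sum_{i\in R}e^{-u_i}\ \ge0 .$$
Both $\Psi$ and $H$ are Lipschitz functions of $u$, so their jumps are summable. By Step 1,
$$\Psi'=\langle\mu-d,u'\rangle\le-(H-\gamma_j)+C\eta .$$
Integrating shows that $\Psi$ is bounded and that $H-\gamma_j$ is integrable. Hence $d_i\ge c$ for all $i\in S$. By (1), $\rho$ is integrable.

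*Step 3: $a^2$ is integrable.* For any $\bar q\in G(t)$, the function $s\mapsto H(s)-\langle d(s),\bar q\rangle$ is nonnegative and vanishes at $s=t$. Wherever $H$ and $d$ are differentiable, it follows that
$$H'=\langle d',\bar q\rangle\quad\text{for every }\bar q\in G,\qquad\text{where } d_i'=-d_i\bigl(u_i'-\langle d,u'\rangle\bigr). \tag{2}$$
Taking $\bar q=q$ and using Step 1 gives
$$H'=-\sum_{i\in R}d_i\bigl(p_i-\langle d,p\rangle\bigr)^2+O(\eta).$$
Since $H$ is bounded, the sum on the right is integrable. Also, $\langle d,p\rangle-\gamma_j=H-\gamma_j+O(\eta)$ is bounded and integrable, so it is square integrable. As $d_i\ge c$ on $S$, we conclude that $a^2$ is integrable.

*Step 4: $a\le C(a^2+\rho+\eta)$.* Suppose first that $G$ misses $P_{j+1}$. The polytope $P_j$ has finitely many faces, so $|q_S-\gamma_j\mathbf 1|\ge c$. Thus $a+C\eta\ge c$. Since $a$ is bounded, this implies $a\le C(a^2+\eta)$.

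Now suppose that $G$ contains a point $q^\circ\in P_{j+1}$. Let $U=\operatorname{span}(G-G)$. Then $q-q^\circ\in U$, and its restriction to $S$ is $q_S-\gamma_j\mathbf 1$. Restriction to $S$ has a linear right inverse on its image, and there are only finitely many possible spaces $U$. So there is a $v\in U$ with
$$v_S=q_S-\gamma_j\mathbf 1,\qquad |v|\le C|v_S| .$$
We have $\langle d,v\rangle=0$ by the definition of $G$, and $\langle d',v\rangle=0$ by (2). Together these give
$$\sum_{i\in R}d_i(u_i'-\gamma_j)v_i=0 .$$
Substitute $u'=q+O(\eta)$ and separate the terms in $S$:
$$c|v_S|^2\le\sum_{i\in S}d_iv_i^2\le C(\rho+\eta)|v|\le C(\rho+\eta)|v_S| .$$
Hence $a\le|v_S|+C\eta\le C(\rho+\eta)$.

Each of $a^2$, $\rho$ and $\eta$ is integrable, so $a$ is integrable. This completes the induction. ∎

### 4.2 The Limit of Steepest Descent

**Theorem 3 (Convergence to the Lexicographic Maximum).** *Fix a polyhedral norm, a separable dataset, and either loss. Consider any steepest flow, or any run of steepest descent with $t_k\to\infty$ and $\varepsilon_k=O(e^{-t_k})$. In the discrete case write $\theta=\theta_k$ and $t=t_k$. Then $M\theta-tp^*$ converges as $t\to\infty$, and*
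$$\Bigl|\frac{M\theta}{\|\theta\|}-p^*\Bigr|=O(1/t),\qquad \operatorname{dist}\Bigl(\frac{\theta}{\|\theta\|},\Theta^*\Bigr)=O(1/t).$$

The step-size condition holds for $\varepsilon_k=b/k$ with $0<b\le1$, since then $t_k=b\ln k+O(1)$. In particular, on the datasets of Theorem 1 the schedule $1/k$ makes the normalized margins converge whether or not the machine halts.

If $\Theta^*$ is a single point, for example when the inputs span $\mathbb R^m$, then $\theta/\|\theta\|$ itself converges. Some condition of this kind is needed for the parameters, because an arbitrary tie-breaking rule can divide weight freely between two identical features.

## 5 CONCLUSION

When the maximum-margin classifier is not unique, the step size determines whether boosting is guaranteed to settle. In continuous time and with steps $1/k$, steepest descent in a polyhedral norm optimizes every margin in order, starting with the smallest. With a constant step, however small, boosting can maximize the smallest margin while the other margins carry out an arbitrary computation.

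We have not treated intermediate schedules such as $1/\sqrt k$, or non-polyhedral norms such as the spectral norm. The constants in Theorem 3 depend on the data, and we have not estimated them.

## APPENDIX: Supplementary Proofs

### Proof of Theorem 1 (Undecidability at Every Small Step Size)

**The machine.** Besides halting, a counter machine has two kinds of instruction. An *increment* adds one to a counter and moves to its successor. A *test* moves to one successor if a counter is zero, and otherwise decrements the counter and moves to another successor. Halting is undecidable for two-counter machines started with empty counters [11].

We turn $\mathcal C$ into a three-counter machine $\mathcal C'$ that runs forever.

- After each increment of $\mathcal C$, it moves the incremented counter into the third counter and back. Reaching a value $\nu$ then takes at least $\nu(\nu-1)/2$ instructions.
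- If $\mathcal C$ halts, it clears the counters, sets counter 1 to one, and alternates two loops forever. The first loop empties counter 1, adding nine to counter 2 for each unit removed. The second does the reverse. We call the instructions of the second loop *marked*.

**A labelled graph.** We use two *gate examples* $f,f'$, and six *counter examples* for each counter, numbered $1,\dots,6$.

Create a vertex for each instruction $I$ of $\mathcal C'$. One arc leads from $I$ to a new branch vertex. From there, two paths of five arcs each, with new interior vertices, lead to instruction vertices. Thus $I$ has two *routes* of six arcs, which share their first arc.

Each arc is labelled by one gate example and one example of each counter. Along a route, the default gate labels are $f,f',f,f',f,f'$, and the default counter labels are $1,2,3,4,5,6$. Counters not addressed by $I$ use the default. The remaining labels are as follows.

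| Instruction | Route | Addressed counter | Gate | Destination |
|---|---|---|---|---|
| increment | execute | $1,1,3,4,5,6$ | default | successor |
| increment | wait | $1,2,3,4,5,6$ | $f,f,f',f',f,f'$ | $I$ |
| test | zero | $2,1,3,4,5,6$ | default | zero successor |
| test | decrement | $2,2,3,4,5,6$ | default | other successor |

Let $Q$ be the vertex set, and let $\lambda(\alpha)$ be the set of four labels on an arc $\alpha$.

**The data.** Add *control examples* $\kappa_0$, $\kappa_1$, and $(q,\pi)$ for $q\in Q$ and $\pi\in\{0,1\}$. Each control example is repeated $K=2\cdot10^6$ times. Finally, add one *pacing example* $o$.

All class labels are $+1$. (Negating both the input and the label of any example leaves $M$ unchanged, so both classes can be represented if desired.) We specify a feature by its *mistake set*, on which it equals $-1$. It equals $+1$ elsewhere. There are three kinds of feature.

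1. The feature with the smallest index has mistake set
$$E_{\rm start}=\{(q,1):q\ne q_1\}\cup\{\kappa_0,\kappa_1\}\cup\lambda(\alpha_0),$$
where $\alpha_0$ is the arc leaving the initial instruction and $q_1$ is its endpoint.
2. For each arc $\alpha:q\to q'$ and each $\pi\in\{0,1\}$, there is a feature with mistake set
$$E_{\alpha,\pi}=\{(q,\pi)\}\cup\{(q'',1-\pi):q''\ne q'\}\cup\{\kappa_\pi\}\cup\lambda(\alpha).$$
3. The *pacing feature* has mistake set $\{o\}$.

We call sets of the first two kinds *machine sets*. Ignoring repetitions, each contains $|Q|+1$ control examples. The test example has label $+1$. Its features equal $-1$ exactly for those $E_{\alpha,\pi}$ whose arc lies on a route of a marked instruction.

**Weights.** Give example $i$ the weight $g((M\theta)_i)$. Boosting selects the signed feature whose mistake set is lightest. The complement of a machine set strictly contains $\{o\}$, and the complement of $\{o\}$ strictly contains every machine set. So negated features are never selected, and $\|\theta_k\|_1=\varepsilon k$.

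Let the *count* $N_i$ be the number of the first $k$ steps whose selected set contains $i$. Let $s$ be the number that selected a machine set, so that $k=s+N_o$. Example $i$ has margin $\varepsilon(k-2N_i)$.

Put $\beta=e^{2\varepsilon}\in(1,8)$. After multiplying all weights by $e^{\varepsilon k}$, an example with count $N$ has weight
$$W(N)=e^{\varepsilon k}\varphi(e^{-\varepsilon k}\beta^N),$$
where $\varphi(x)=x$ for the exponential loss and $\varphi(x)=x/(1+x)$ for the logistic loss. If $N\le s/2+1$, the argument of $\varphi$ is at most $e^2$. On $[0,e^2]$ we have $1/100\le\varphi'\le1$. Therefore
$$\frac{\beta^{N'}-\beta^N}{100}\le W(N')-W(N)\le\beta^{N'}-\beta^N\qquad\text{for } N\le N'\le s/2+1. \tag{3}$$

**Claim.** *The first machine set selected is $E_{\rm start}$, which traverses $\alpha_0$. After $s\ge1$ machine steps, the next machine set selected is $E_{\alpha,\,s\bmod2}$ for an arc $\alpha$ leaving the current vertex. The resulting walk executes $\mathcal C'$ correctly, apart from finitely many waiting routes.*

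*Proof of the claim.* Before the first machine step, all machine sets have equal weight, so the tie goes to $E_{\rm start}$. We continue by induction on $s$. Call the sets permitted by the claim *legal*, and let $q$ be the current vertex.

*Counts.* The induction hypothesis gives the following control counts.

- If $s=2h+1$, then $(q,1)$ and all examples $(\cdot,0)$ have count $h$. Every other control example has count $h+1$.
- If $s=2h+2$, then $(q,0)$ has count $h$ and $\kappa_1$ has count $h+2$. Every other control example has count $h+1$.

Indeed, $E_{\rm start}$ produces the first pattern with $h=0$, and a legal set takes each pattern to the next.

After $r$ complete routes, both gate examples have count $3r$. A counter holding the value $\nu\le r$ has counts
$$r+\nu,\quad r-\nu,\quad r,\quad r,\quad r,\quad r. \tag{4}$$
These formulas and the table show that every count other than $N_o$ is at most $s/2+1$. So (3) applies.

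*Control examples favor legal sets.* Let $r=\lfloor s/6\rfloor$ and $\Delta_r=(\beta-1)\beta^{3r}$.

For odd $s$, a legal set contains exactly one control example of count $h+1$. Every illegal machine set contains at least two.

For even $s$, a legal set contains $(q,0)$ and omits $\kappa_1$. Every illegal machine set omits $(q,0)$ or contains $\kappa_1$.

In both cases, all legal sets have equal control weight. Since $h\ge3r-1$, inequality (3) shows that every illegal machine set has control weight larger by at least
$$K(\beta-1)\beta^h/100\ \ge\ 2500\,\Delta_r. \tag{5}$$

*The other examples cannot reverse this preference.* Gate counts lie in $[3r,3r+3]$, so the two gate weights differ by at most $(1+\beta+\beta^2)\Delta_r\le73\Delta_r$.

Consider a counter that held $\nu$ at the start of the current route. Its counts lie in $[r-\nu,r+\nu+2]$, so its weights differ by at most
$$(\beta-1)\beta^r\sum_{j=-\nu}^{\nu+1}\beta^j. \tag{6}$$
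If $\nu=0$, this is at most $9\Delta_r$.

If $\nu\ge1$, then for some $r'<r$ the route following $r'$ complete routes raised this counter from $\nu-1$ to $\nu$. At its branch vertex, executing was no heavier than waiting. With $W$ evaluated at that time, this means
$$W(r'+\nu)-W(r'-\nu+1)\le W(3r'+1)-W(3r').$$
By (3),
$$\sum_{j=1-\nu}^{\nu-1}\beta^j\le100\beta^{2r'}\le100\beta^{2r-2}.$$
The sum in (6) has three further terms, each at most $\beta^2\beta^{\nu-1}$. It is therefore at most $400\beta^{2r}$, and (6) is at most $400\Delta_r$.

Every machine set contains one gate example and one example of each of the three counters. These examples change a comparison by at most $(73+1200)\Delta_r$, which is less than (5). Hence the next machine set selected is legal.

*Tests are correct.* At the branch vertex of a test, the two legal sets have equal weight outside the addressed counter. The zero route uses an example of count $r+\nu$. The decrement route uses one of count $r-\nu+1$. So the zero route is strictly lighter if $\nu=0$, and strictly heavier if $\nu\ge1$.

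*Waiting ends.* A waiting route changes neither the instruction nor the counter values. It can be selected only if
$$\Delta_r/100\le W(3r+1)-W(3r)\le W(r+\nu+1)-W(r-\nu)\le\beta^{2r+1}.$$
This fails for all sufficiently large $r$, which proves the claim.

**Pacing.** From here on, constants may depend on $\varepsilon$.

When a machine set is selected, $o$ is at least as heavy as each control example in that set. Control counts are at least $s/2-1$. It follows that $N_o\ge s/2-C$ at all times.

When the pacing feature is selected, $o$ is no heavier than $E_{\rm start}$. The margin of $o$ is $\varepsilon(s-N_o)$, and every other margin is at least $\varepsilon(N_o-2)$. Both losses satisfy $\frac12\min(1,e^{-z})\le g(z)\le e^{-z}$, so
$$\min\bigl(1,e^{-\varepsilon(s-N_o)}\bigr)\le Ce^{-\varepsilon N_o}.$$
Hence $N_o\le s/2+C$ at all times. Combining the two bounds,
$$N_o=k/3+O(1),\qquad s=2k/3+O(1),\qquad r=k/9+O(1).$$

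**Limits.** The normalized margin of example $i$ is $1-2N_i/k$. It tends to $1/3$ for the pacing, gate and control examples. By (4), a counter holding $\nu$ has normalized margins
$$\frac79-\frac{2\nu}{9r},\quad \frac79+\frac{2\nu}{9r},\quad \frac79,\quad \frac79,\quad \frac79,\quad \frac79, \tag{7}$$
up to $o(1)$. Since $\nu\le r$, the smallest normalized margin tends to $1/3$.

Write $p^*$ as a convex combination of signed columns of $M$. No negated column occurs, because each is dominated by an unnegated one. Let $\omega$ be the coefficient of the pacing column. Then $p_o^*=1-2\omega$.

Each machine set contains half of the gate examples, half of the control examples, and one sixth of the counter examples. So $p^*$ averages $\omega$ on each of the first two groups, and $\omega+\frac23(1-\omega)$ on the third. Thus
$$\gamma=\min_ip_i^*\le\min(1-2\omega,\omega)\le1/3 .$$
The limit found above gives $\gamma\ge1/3$. Hence $\gamma=\omega=1/3$, and $p^*$ equals $1/3$ outside the counter examples, on which it averages $7/9$.

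*Case (a).* If $\mathcal C$ does not halt, then $\nu=O(\sqrt r)$ for each counter. By (7), the normalized margins converge to the point of $P$ that equals $7/9$ on the counter examples and $1/3$ elsewhere. If $p^*$ differed from this point, it would have a counter coordinate below $7/9$ and would be lexicographically smaller. So the limit is $p^*$. No marked instruction is reached, and the normalized test margin is always $1$.

*Case (b).* If $\mathcal C$ halts, the successive loops take $10\cdot9^j+1$ instructions, for $j=0,1,\dots$. The finitely many waits do not affect any limit. Let $\phi$ be the fraction of completed routes that belong to marked instructions. The normalized test margin is $1-\frac43\phi+o(1)$.

Let $\nu$ be the value of counter 1. Summing the geometric series gives the following limits.

| Along the ends of | $\nu/r$ | $\phi$ | First margin in (7) | Test margin |
|---|---|---|---|---|
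| unmarked loops | $0$ | $1/10$ | $7/9$ | $13/15$ |
| marked loops | $4/5$ | $9/10$ | $3/5$ | $-1/5$ |

So the normalized training margins do not converge, and the test prediction changes infinitely often.

The data are computable from $\mathcal C$ and do not depend on $\varepsilon$. A procedure deciding either property in the theorem would therefore decide whether $\mathcal C$ halts. ∎

### Proof of Theorem 3 (Convergence to the Lexicographic Maximum)

Both losses satisfy
$$|g'|\le g,\qquad |\ell'''|\le\ell'',\qquad 1-e^{-\ell(z)}\le g(z)\le e^{-z}.$$
On any half-line $z\ge-C$, both also satisfy $\ell(z)\ge ce^{-z}$ and $\ell''(z)\ge ce^{-z}$.

For a flow, let $\tilde z(t)=M\theta(t)$. For discrete steps, let $\tilde z$ interpolate the values $\tilde z(t_k)=M\theta_k$ linearly. In both cases $\tilde p=\tilde z'\in P$ almost everywhere.

During step $k$, each weight changes by a factor of at most $e^{\varepsilon_k}=1+O(e^{-t})$. Since $\tilde p$ is optimal at the start of the step,
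$$\langle g(\tilde z),q-\tilde p\rangle\le Ce^{-t}\sum_ig(\tilde z_i)\qquad\text{for all }q\in P. \tag{8}$$
A flow satisfies (8) as well, so we treat both cases together.

**The margins grow linearly.** Let $L=\sum_i\ell(\tilde z_i)$. Taking $q=p^*$ in (8) gives
$$L'\le-(\gamma-Ce^{-t})\sum_ig(\tilde z_i).$$
Moreover, $\sum_ig(\tilde z_i)\ge\sum_i(1-e^{-\ell(\tilde z_i)})\ge1-e^{-L}$. For large $t$ it follows that
$$\frac{d}{dt}\ln(e^L-1)=\frac{L'}{1-e^{-L}}\le-\gamma+Ce^{-t}.$$
Hence $L\le Ce^{-\gamma t}$. Together with $P\subseteq[-1,1]^n$, this gives
$$\gamma t-C\le\tilde z_i(t)\le t+C\qquad\text{for all } i. \tag{9}$$

**Comparison with exact flows.** On each interval $[\tau,\tau+1)$, $\tau=0,1,\dots$, use Fact 2 to choose a solution of
$$z'=p\in\arg\max_{q\in P}\langle g(z),q\rangle,\qquad z(\tau)=\tilde z(\tau).$$
Put $\delta=z-\tilde z$. Then $|\delta_i|\le2$, so $z$ also satisfies (9), with a larger constant.

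Define $V=\sum_i\ell''(z_i)\delta_i^2$. Taylor's theorem and $|\ell'''|\le\ell''$ give
$$g(\tilde z_i)-g(z_i)=\ell''(z_i)\delta_i+O\bigl(\ell''(z_i)\delta_i^2\bigr).$$
Consequently,
$$V'=2\sum_i\ell''(z_i)\delta_i(p_i-\tilde p_i)+\sum_i\ell'''(z_i)p_i\delta_i^2\ \le\ 2\langle g(\tilde z)-g(z),p-\tilde p\rangle+CV .$$
The optimality of $p$ gives $\langle g(z),p-\tilde p\rangle\ge0$. By (8) and (9), $\langle g(\tilde z),p-\tilde p\rangle\le Ce^{-(1+\gamma)t}$. So
$$V'\le Ce^{-(1+\gamma)t}+CV .$$
Since $V(\tau)=0$, Grönwall's inequality on each unit interval gives $V\le Ce^{-(1+\gamma)t}$. By (9), $\ell''(z_i)\ge ce^{-t}$. Therefore
$$|\delta(t)|\le Ce^{-\gamma t/2}. \tag{10}$$
In particular, the jumps of $z$ at the integers have finite total size.

**Applying the finite-length bound.** Set $u_i=-\ln g(z_i)$, so that $p$ maximizes $\langle e^{-u},\cdot\rangle$ over $P$.

For the exponential loss, $u=z$. For the logistic loss, $u_i=\ln(1+e^{z_i})$ is a 1-Lipschitz function of $z_i$, and
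$$u_i'=p_i-g(z_i)p_i=p_i+O(e^{-\gamma t}).$$
In both cases Theorem 2 applies, so $p-p^*$ is integrable. The jumps of $z$ are summable, so $z(t)-tp^*$ converges. By (10), so does $\tilde z(t)-tp^*$.

Finally, $\|\theta\|\le t+C$, while (9) gives $\gamma\|\theta\|\ge\min_i(M\theta)_i\ge\gamma t-C$. Thus $\|\theta\|=t+O(1)$, and $M\theta/\|\theta\|=p^*+O(1/t)$. Fact 1, with $F=B$, $A=M$ and $b=p^*$, gives the stated bound on the distance to $\Theta^*$. ∎
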